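# A Short Proof of the Explicit Superlinear Rate of Incremental Greedy BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental greedy BFGS method of Gao, Koppel and Ribeiro minimizes a finite sum by refreshing the quadratic model of one summand per iteration. We give a short, self-contained proof of its explicit local superlinear rate. The proof measures the error of a Hessian approximation by a log-determinant instead of a trace. This error obeys a linear recursion with constant coefficients along every trajectory, and the rate then follows from an induction whose only hypothesis is the rate itself. No preliminary linear convergence theorem is needed. The constants are explicit and independent of the number of summands, and the superlinear bound holds from the first pass.

## 1. Formulation and Context

Let $f_1,\dots,f_n:\mathbb R^p\to\mathbb R$ be $\mu$-strongly convex functions with $L$-Lipschitz gradients and Lipschitz Hessians $H_i=\nabla^2f_i$. The task is to find

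$$x^*=\operatorname*{argmin}_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

For large $n$, one prefers to evaluate a single summand per iteration. Mokhtari, Eisen and Ribeiro [6] showed that a quasi-Newton method of this kind can converge superlinearly, but gave no rate. For the batch setting, Rodomanov and Nesterov [8] obtained an explicit rate by updating along greedily chosen coordinate vectors.

Gao, Koppel and Ribeiro [1] combined these ideas in the incremental greedy BFGS (IGS) method, which produces iterates $x^t$ and Hessian approximations $B_i^t$. Put

$$q=1-\frac{\mu}{pL},\qquad \tau(B,A)=\operatorname{tr}\big(A^{-1}(B-A)\big).$$

Theorem 2 of [1] asserts that for each $r\in(0,1)$ there are $\epsilon,\sigma>0$ such that

$$\|x^0-x^*\|\le\epsilon,\qquad \tau\big(B_i^0,H_i(x^0)\big)\le\sigma\quad(i=1,\dots,n) \tag{2}$$

implies $\|x^t-x^*\|\le r^{\lceil t/n\rceil}\|x^0-x^*\|$. The main result, Theorem 3 of [1], asserts that in the same setting

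$$\|x^t-x^*\|\le q^{k(k+1)/2}\,r^{k_0+1}\,\|x^0-x^*\|,\qquad k=\Big\lfloor\frac{t-1}{n}\Big\rfloor-k_0 . \tag{3}$$

Here $k_0$ is a number of initial passes satisfying $q^{k_0}D\le1$, and $D$ is an unspecified constant depending on the problem.

No proofs are given in [1]. The closest proofs we know are those of Lahoti, Senapati, Rajawat and Koppel [3], for a sharpened variant of IGS, and of Liu, Luo and Low [5], for a symmetric rank-one variant. Beyond the contraction property of the greedy update, both need four stages:

1. a one-step error bound;
2. a joint induction giving linear rates for the iterates and the matrices;
3. a superlinear bound in terms of the mean of the last $n$ errors;
4. the construction of a majorizing sequence.

Like the batch analyses [4, 8], they measure the matrix error by a trace. The rescaling built into the method multiplies such an error by factors that depend on the trajectory, and the accumulation of these factors has to be controlled.

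We work instead with

$$V(B,A)=\log\det B-\log\det A,$$

on which rescaling acts additively. The key observation is that the greedy coordinate update contracts $V$ by the same factor $q$ as the trace, however large $V$ is. The matrix error is then bounded by a geometric series, and one short induction replaces the four stages.

The potential itself is not new. Rodomanov and Nesterov [9] use it for classical quasi-Newton updates. Kumada, Marumo and Takeda [2, Lemma 7] derive an additive recursion for a metric that equals $V$ when $B\succeq A$, in a batch method that updates along approximate generalized eigenvectors. We have not seen the contraction of $V$ under the coordinate rule, or the resulting proof of (3), elsewhere. Other borrowed steps are credited, and proved, where they occur.

## 2. Incremental Greedy BFGS

We recall the method of [1]. All approximations are symmetric matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_A=(v^\top Av)^{1/2}$. For $A,B\succ0$, the greedy BFGS update of $B$ towards $A$ is

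$$\mathcal G(B,A)=B-\frac{Be_je_j^\top B}{B_{jj}}+\frac{Ae_je_j^\top A}{A_{jj}},\qquad j\in\operatorname*{argmax}_{1\le l\le p}\frac{B_{ll}}{A_{ll}}, \tag{4}$$

where $e_1,\dots,e_p$ are the coordinate vectors and ties are broken arbitrarily.

**Initialization:** Each index $i$ stores the point $z_i^0=x^0$ and a matrix $B_i^0\succeq H_i(x^0)$.

**Variable update:** Iteration $t=0,1,\dots$ minimizes the sum of the stored quadratic models:

$$x^{t+1}=\Big(\sum_{i=1}^nB_i^t\Big)^{-1}\sum_{i=1}^n\big(B_i^tz_i^t-\nabla f_i(z_i^t)\big). \tag{5}$$

**Hessian approximation update:** The iteration then selects $i=1+(t\bmod n)$ and sets

$$z_i^{t+1}=x^{t+1},\qquad d^t=\|x^{t+1}-z_i^t\|_{H_i(z_i^t)},\qquad B_i^{t+1}=\mathcal G\big((1+C_Md^t)B_i^t,\ H_i(x^{t+1})\big). \tag{6}$$

The other indices keep their data. The parameter $C_M$ is defined in (7) below.

## 3. Convergence Analysis

The hypotheses are those of [1], with the first written in its equivalent Hessian form.

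**Assumption 1** *There are constants $0<\mu<L$ such that $\mu I\preceq H_i(x)\preceq LI$ for all $i$ and $x$.*

**Assumption 2** *There is a constant $C_L>0$ such that $\|H_i(x)-H_i(y)\|\le C_L\|x-y\|$ for all $i$, $x$ and $y$.*

In particular $0<q<1$. The parameter $C_M>0$ may be any strong self-concordance constant, meaning that

$$H_i(x)-H_i(y)\preceq C_M\|x-y\|_{H_i(z)}\,H_i(w)\qquad\text{for all }i,x,y,z,w. \tag{7}$$

One choice is $C_M=C_L\mu^{-3/2}$ [8, Example 4.1]. Indeed, the left side is at most $C_L\|x-y\|I$, while $\|v\|\le\mu^{-1/2}\|v\|_{H_i(z)}$ and $I\preceq\mu^{-1}H_i(w)$.

We state the results here and prove them in Section 4. The first concerns a single update.

**Lemma 1** *Let $\mu I\preceq A\preceq LI$ and $B\succeq A$. Then $B_+=\mathcal G(B,A)$ satisfies $B_+\succeq A$ and $V(B_+,A)\le q\,V(B,A)$.*

Lemma 1 treats a fixed target $A$. In IGS the target moves, and the next lemma shows that this costs only an additive term. Write $V_i^t=V\big(B_i^t,H_i(z_i^t)\big)$.

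**Lemma 2** *Under Assumptions 1–2, IGS is well defined and $B_i^t\succeq H_i(z_i^t)$ for all $i$ and $t$. The index $i$ selected at iteration $t$ satisfies*

$$V_i^{t+1}\le q\,\big(V_i^t+2pC_Md^t\big). \tag{8}$$

Lemma 2 requires neither a good starting point nor accurate matrices. The convergence proof therefore needs no induction hypothesis about the matrices.

**Theorem 3** *Let Assumptions 1–2 hold. For $r\in(0,1)$, set*

$$c=\frac{4pC_M\sqrt L}{1-r},\qquad \sigma=\frac{rq\mu}{4L},\qquad \epsilon=\frac{rq\mu}{4Lc+C_L}. \tag{9}$$

*If the initialization satisfies (2), then for every $t\ge0$,*

$$\|x^t-x^*\|\le q^{m(m+1)/2}\,r^{m}\,\|x^0-x^*\|,\qquad m=\lceil t/n\rceil. \tag{10}$$

Theorem 3 contains both theorems of [1]. Dropping the power of $q$ gives the linear rate. For the superlinear rate, note that $m=k+k_0+1$. Hence (10) implies (3) for every $k_0\ge0$ and every iterate after the first $k_0$ passes, that is, for $k\ge0$, whatever the value of $D$. In particular one may take $D=1$ and $k_0=0$, and then (3) holds for all $t\ge1$.

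If (3) is also wanted during the initial passes for a prescribed $k_0>0$, apply the theorem with $r^{k_0+1}q^{k_0(k_0-1)/2}$ in place of $r$. This suffices because $k(k+1)\le k_0(k_0-1)$ for $-k_0\le k<0$. A rate valid from the first pass was previously obtained for the variants in [3, 5].

## 4. Proofs

**Proof of Lemma 1.** Order the coordinates so that $j=1$ in (4), and let $\theta=B_{11}/A_{11}\ge1$. For $G\succ0$, the Schur complement $S(G)$ of the first entry is defined by

$$G-\frac{Ge_1e_1^\top G}{G_{11}}=\operatorname{diag}\big(0,S(G)\big).$$

(If $p=1$, it is empty and has determinant $1$.) Completing the square in the first variable gives the usual identities

$$v^\top S(G)v=\min_{s\in\mathbb R}\|(s,v)\|_G^2,\qquad \det G=G_{11}\det S(G).$$

By (4) and the first identity, $B_+-A=\operatorname{diag}\big(0,S(B)-S(A)\big)\succeq0$. In particular $B_+$ and $A$ have the same first column, so (4) also gives $S(B_+)=S(B)$. By the second identity, $\det B_+=\det B/\theta$, that is,

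$$V(B_+,A)=V(B,A)-\log\theta .$$

Both conclusions are known; see [8, Lemma 2.2] and [7, Chapter 6].

It remains to bound $\theta$ from below. We have

$$\det(A^{-1}B)^{1/p}\ \le\ 1+\frac{\tau(B,A)}{p}\ \le\ 1+\frac{\operatorname{tr}(B-A)}{p\mu}\ \le\ 1+\frac L\mu(\theta-1)\ \le\ \theta^{L/\mu}.$$

The first step is the AM–GM inequality for the eigenvalues of $A^{-1}B$, and the last is Bernoulli's inequality. The middle two are as in [8, Theorem 2.5]. The second uses $A^{-1}\preceq\mu^{-1}I$ and $B-A\succeq0$. The third uses the greedy choice, which gives $B_{ll}-A_{ll}\le(\theta-1)A_{ll}\le(\theta-1)L$ for every $l$.

Taking logarithms yields $\log\theta\ge\frac{\mu}{pL}V(B,A)$, as required. ∎

**Proof of Lemma 2.** The ordering holds at time $0$. Suppose it holds at time $t$, so that the inverse in (5) exists. For the selected index $i$, put $B=B_i^t$, $A=H_i(z_i^t)$, $A_+=H_i(x^{t+1})$ and $\gamma=1+C_Md^t$. Two instances of (7) give $A_+\preceq\gamma A$ and $A\preceq\gamma A_+$. Hence

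$$\gamma B\succeq A_+\succeq A/\gamma .$$

Lemma 1 applies to the pair $(\gamma B,A_+)$. It gives $B_i^{t+1}\succeq A_+$ and

$$V_i^{t+1}\le q\,V(\gamma B,A_+)\le q\,V(\gamma B,A/\gamma)=q\,\big(V_i^t+2p\log\gamma\big).$$

Finally, $\log\gamma\le C_Md^t$. ∎

**Proof of Theorem 3.** Let $a_m$ denote the right side of (10). Then

$$a_{m+1}=rq^{m+1}a_m\le a_m,\qquad a_m\le(rq)^m\epsilon .$$

The claim is trivial for $t=0$. Assume it for $x^0,\dots,x^t$. Fix an index $i$, and let $m\ge\lfloor t/n\rfloor$ be the number of times it was selected before iteration $t$.

For $0\le j\le m$, the point stored by $i$ after $j$ selections is an iterate $x^s$ with $s\le t$ and $\lceil s/n\rceil=j$. It therefore lies within $a_j$ of $x^*$. So for $j<m$, the displacement $d$ in (6) at selection $j+1$ is at most $\sqrt L(a_j+a_{j+1})\le2\sqrt L(rq)^j\epsilon$. Also $V_i^0\le\sigma$, by (2) and $\log\lambda\le\lambda-1$. Unrolling (8) gives

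$$V_i^t\le q^m\sigma+4pC_M\sqrt L\,\epsilon\sum_{j=0}^{m-1}q^{m-j}(rq)^j\le q^m(\sigma+c\epsilon). \tag{11}$$

By (9) the right side is less than $1$. The eigenvalues of $H_i(z_i^t)^{-1}B_i^t$ are at least $1$, so each is at most their product $\exp(V_i^t)\le1+2V_i^t$. Thus $\|B_i^t-H_i(z_i^t)\|\le2LV_i^t$.

As in [6, Lemma 2] and [3, Lemma 1], consider the error of the $i$-th model gradient at $x^*$:

$$\rho_i=\nabla f_i(x^*)-\nabla f_i(z_i^t)-B_i^t(x^*-z_i^t).$$

With $H_i(z_i^t)$ in place of $B_i^t$, this would be a Taylor remainder of norm at most $\frac12C_La_m^2$. By (11) and (9),

$$\|\rho_i\|\le\Big(2LV_i^t+\frac{C_L}{2}a_m\Big)a_m\le\Big(2L(\sigma+c\epsilon)+\frac{C_L}{2}\epsilon\Big)q^ma_m=\mu rq^{m+1}a_m=\mu a_{m+1}.$$

So $\|\rho_i\|\le\mu a_{\lfloor t/n\rfloor+1}$ for every $i$. Since $\sum_i\nabla f_i(x^*)=0$ and $\sum_iB_i^t\succeq n\mu I$, the update (5) gives

$$\|x^{t+1}-x^*\|=\Big\|\Big(\sum_{i=1}^nB_i^t\Big)^{-1}\sum_{i=1}^n\rho_i\Big\|\le a_{\lfloor t/n\rfloor+1}=a_{\lceil(t+1)/n\rceil}.$$

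This is (10) for $t+1$. ∎
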